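# Bayesian Variable Selection with Exponentially Many Regressors Learns the Error Variance if and only if the Design Is Not Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a spike and slab posterior can tell an inactive regressor from noise when the number of regressors $p$ is exponential in the sample size $n$. The design has independent, identically distributed sub-Gaussian entries. The prior is Bernoulli$(1/p)$ on all $2^p$ models, with a Gaussian slab of fixed width and Jeffreys prior on the error variance. We show that the posterior of the error variance is consistent if and only if the regressors are not Gaussian. The same dichotomy governs model selection, up to the information-theoretic limit on $p$. For Gaussian regressors we find the non-degenerate limit of the posterior, which is a tilted prior restricted to the resolvability region of a multiple-access channel. For other regressors we find the exact rate and limit law of the posterior error probability. The rate is $n^{-1/(2r)}$, where $r\ge3$ is the order of the first non-zero higher cumulant of a regressor.

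**Keywords:** Model selection consistency, Unknown error variance, Spurious correlation, Channel resolvability.

## 1 Introduction

Genetic association studies offer a very large number of candidate regressors for a small number of subjects. At that scale, inactive regressors begin to fit the noise. Among $p=e^{bn}$ independent Gaussian regressors, the best one explains a fraction of about $1-e^{-2b}$ of a pure noise vector. If the error variance $\sigma^2$ is unknown, it is unclear whether a procedure can still separate the regressors from the error.

In the frequentist literature, Fan et al. (2012) describe how spurious correlation biases variance estimates. Ingster et al. (2010) and Verzelen (2012) find detection rates for known and unknown variance. The latter shows, using Gaussian designs, that variance estimation breaks down in ultrahigh dimension. The largest value of $n^{-1}\log p$ at which a model of fixed size can be recovered is given by Jin et al. (2011) for Gaussian designs, and Scarlett and Cevher (2017) give general mutual information bounds.

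In the Bayesian literature, selection consistency is proved by Narisetty and He (2014), Castillo et al. (2015) and Yang et al. (2016), and Rossell (2022) bounds its rate. Jiang and Sun (2019) unify several of these results. For the Bernoulli$(1/p)$ prior with slab variance $g\sigma^2$, their theorem needs $\log p=o(n)$ and $ng\gg p^{2+\delta}$. On the negative side, Chang and Berger (2021) show that the posterior probability of a true null need not tend to one when at most one of many normal means is non-zero. Moran et al. (2019) show that continuous conjugate priors underestimate $\sigma^2$, through a mechanism that does not affect point-mass spikes.

Our starting point is Mukhopadhyay and Dutta (2016), who take this prior into the regime $\log p\asymp n$, again with $ng=p^{2+\delta}$. When $\sigma^2$ is unknown they need a wider slab, a small constant in the exponent of $p$, and a design of bounded rank. We ask whether an unknown variance really obstructs the posterior in this regime, and what the posterior converges to if the slab is not inflated at all.

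The answer has three parts, and $g$ is a constant in each.

1. If $\sigma^2$ is known, or the regressors are not Gaussian, the posterior is selection consistent. We find its error probability up to a factor $1+o_p(1)$.
2. For non-Gaussian regressors, the posterior learns $\sigma^2$ and the sizes of the coefficients *however large $p$ is*, even when no method can locate the active regressors.
3. For Gaussian regressors, unknown $\sigma^2$ and exponentially large $p$, neither the model nor $\sigma^2$ is learned. We give the limit of the posterior. Letting $g\to\infty$, arbitrarily slowly, restores selection consistency.

To our knowledge, neither the dichotomy nor these limits have appeared before. Several of the tools are borrowed. Lemma 4.1 adapts the invariance argument of Berger et al. (1998). Lemma 4.3 is a common-codebook version of multiple-access resolvability (Steinberg (1998), Frey et al. (2017)), proved by the usual truncated second moment (Cuff (2013)). The proof of Theorem 3.3 follows the testing scheme of Schwartz (1965). The idea that non-Gaussianity restores identifiability goes back to Reiersøl (1950).

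Section 2 describes the model and the prior, and Section 3 states the results. All proofs are in Section 4.

## 2 The Model and the Prior

### 2.1 Setup

We observe an $n\times p$ matrix $X$ and
$$y=X_T\beta^0+\sigma_0\varepsilon,\qquad \varepsilon\sim N(0,I_n),$$
where $\varepsilon$ is independent of $X$. The true model $T\subseteq\{1,\dots,p\}$ has $k\ge0$ elements, and the entries of $\beta^0$ are non-zero. For a model $\alpha$, let $P_\alpha$ be the projection onto the span of $X_\alpha$, and put $P^\perp=I-P_T$. We write $\phi_v$ for the density of $N(0,v^2I_n)$, with $\phi=\phi_1$. The Hermite polynomials $h_l$ are normalized to be orthonormal under $N(0,1)$.

### 2.2 Prior Specification

We use the prior of Mukhopadhyay and Dutta (2016). Each regressor enters $\alpha$ independently with probability $1/p$, and $\beta_\alpha\mid\sigma\sim N(0,g\sigma^2I)$. Either $\sigma=\sigma_0$ is known, or $\sigma$ has the prior $d\sigma/\sigma$. The posterior $\Pi$ satisfies $\Pi(\alpha)\propto(p-1)^{-|\alpha|}m_\alpha(y)$, where $m_\alpha$ is the marginal density. For unknown variance,
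$$m_\alpha(y)=\frac{\Gamma(n/2)}{2\,|I+gX_\alpha'X_\alpha|^{1/2}\{\pi R_\alpha(g)\}^{n/2}},\qquad R_\alpha(g)=\min_\beta\Big\{\|y-X_\alpha\beta\|^2+\frac{\|\beta\|^2}{g}\Big\}.\tag{2.1}$$

We describe the spurious part of a draw $(\alpha,\beta,\sigma)$ by $m=|\alpha\setminus T|$ and by the vector $\theta\in\mathbb R^m$ of the ratios $\beta_j/\sigma$, $j\in\alpha\setminus T$, listed in random order. Put
$$\tau=(1+\|\theta\|^2)^{1/2},\qquad\vartheta=\theta/\tau,\qquad \mu=\sum_{m\ge0}\frac1{m!}N(0,gI_m).$$
Here $\mu$ is a measure on the disjoint union of the spaces $\mathbb R^m$, and $\mu/e$ is the limiting prior of $\theta$. The number $\vartheta_j^2$ is the share of the residual variance that the draw assigns to its $j$th spurious regressor.

## 3 Limits of the Posterior

We use the following assumptions.

**(A1)** The entries of $X$ are independent copies of a sub-Gaussian variable $\xi$ with mean 0 and variance 1, whose law is free of $n$. Its cumulants are denoted by $\kappa_l$.

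**(A2)** The quantities $k$, $\beta^0$ and $\sigma_0$ are free of $n$, and $p\to\infty$.

**(A3)** The hyperparameter $g>0$ is free of $n$.

**(A4)** We have $\limsup n^{-1}\log p<b^*$, where
$$b^*=\min_{\emptyset\ne A\subseteq T}\frac{I_A}{|A|},\qquad I_A=\operatorname{Ent}\Big(\sum_{j\in A}\beta^0_jX_{1j}+\sigma_0\varepsilon_1\Big)-\operatorname{Ent}(\sigma_0\varepsilon_1).$$
Here Ent is differential entropy, and $b^*=\infty$ if $k=0$.

Each $I_A$ is a positive mutual information, so (A4) holds whenever $\log p=o(n)$. For Gaussian $\xi$ we have $I_A=\frac12\log(1+\|\beta^0_A\|^2/\sigma_0^2)$. In that case $b^*$ is the threshold of Jin et al. (2011), above which no procedure recovers $T$. We do not truncate the model space. Limits of posterior quantities are in probability unless stated otherwise.

Two of the results are expressed through $\lambda_n=\sqrt{2\log p/n}$ and
$$\Delta_n(r,c,z)=\frac1{\sqrt{2\pi g}}\int_{-\lambda_n}^{\lambda_n}\exp\Big\{c\sqrt n\,t^rz-\frac{c^2nt^{2r}}2\Big\}\,dt .$$

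### 3.1 Results for Known Error Variance

**Theorem 3.1.** *Let $\sigma^2$ be known and let (A1)–(A4) hold. With $Z_n=(\|P^\perp y\|^2/\sigma_0^2-n)/\sqrt{2n}$,*
$$1-\Pi(T)=\{1+o_p(1)\}\,\Delta_n(2,2^{-1/2},Z_n).$$

A fixed slab therefore suffices. The posterior error has exact order $\lambda_n\wedge n^{-1/4}$, whatever the law of $\xi$.

### 3.2 Results for Unknown Error Variance

#### 3.2.1 Non-Gaussian Regressors

A sub-Gaussian law is determined by its cumulants. Hence, if $\xi$ is not Gaussian, there is a smallest $r\ge3$ with $\kappa_r\ne0$. Let $U=\sqrt n\,P^\perp y/\|P^\perp y\|$ be the vector of standardized residuals of the true model.

**Theorem 3.2.** *Let $\sigma^2$ be unknown and let (A1)–(A4) hold.*

*(a) If $\xi$ is not Gaussian, then $Z_n=n^{-1/2}\sum_ih_r(U_i)$ is asymptotically $N(0,1)$, and*
$$1-\Pi(T)=\{1+o_p(1)\}\,\Delta_n\big(r,\kappa_r/\sqrt{r!},Z_n\big).$$

*(b) If $\xi$ is Gaussian and $\log p=o(n)$, then $1-\Pi(T)=\{2+o_p(1)\}\sqrt{\log p/(\pi gn)}$.*

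**Remark 3.1.** For $\log p\ll n^{1-1/r}$, the formula in (a) reduces to the one in (b). For $\log p\gg n^{1-1/r}$, the error no longer grows with $p$, and
$$n^{1/(2r)}\{1-\Pi(T)\}\xrightarrow{d}\frac1{\sqrt{2\pi g}}\int_{\mathbb R}\exp\Big\{\frac{\kappa_rt^rZ}{\sqrt{r!}}-\frac{\kappa_r^2t^{2r}}{2\,r!}\Big\}dt,\qquad Z\sim N(0,1).$$
For standardized Binomial$(2,q)$ genotypes with $q\ne1/2$, the rate is $n^{-1/6}$. For random signs it is $n^{-1/8}$.

The next result does not use (A4), so $p$ may grow at any speed. Let $|\beta|_{(1)}\ge|\beta|_{(2)}\ge\cdots$ be the ordered absolute coefficients, padded with zeros.

**Theorem 3.3.** *Let $\sigma^2$ be unknown, let (A1)–(A3) hold, and let $\xi$ be non-Gaussian. Then, for some $a>0$,*
$$\Pi\Big(|\sigma^2-\sigma_0^2|+\sum_j\big||\beta|_{(j)}-|\beta^0|_{(j)}\big|\le n^{-a}\Big)\to1 .$$

#### 3.2.2 Gaussian Regressors

For $b\in(0,\infty]$, define
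$$\mathcal H_b=\Big\{\theta:\ \sum_{j\in A}\vartheta_j^2<1-e^{-2b|A|}\ \text{ for all non-empty }A\subseteq\{1,\dots,m\}\Big\}.$$
In words, no group of spurious regressors claims more variance than the best group of that size explains by chance. For $S\subseteq T$, put $\sigma_S^2=\sigma_0^2+\|\beta^0_{T\setminus S}\|^2$ and define the probability measure
$$\Lambda_S(d\theta)=\frac1{K_S}\,1_{\mathcal H_b}(\theta)\,\tau^{|S|}\exp\Big\{-\frac{\|\beta_S^0\|^2\|\theta\|^2}{2g\sigma_S^2}\Big\}\,\mu(d\theta).$$
The point $m=0$ contributes 1 to the normalizing constant $K_S$, and every $m\ge1$ contributes a positive amount. Hence $1<K_S<\infty$.

**Theorem 3.4.** *Let $\sigma^2$ be unknown, let (A1)–(A3) hold with Gaussian $\xi$, and let $n^{-1}\log p\to b\in(0,\infty]$.*

*(a) With posterior probability tending to one, $\alpha\cap T$ minimizes $\log\sigma_S+b|S|$ over $S\subseteq T$, where $\infty\cdot0=0$.*

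*(b) Given $\alpha\cap T=S$, the posterior of $\theta$ converges in total variation to $\Lambda_S$, and the posterior of $\sigma^2\tau^2$ concentrates at $\sigma_S^2$.*

*In particular, if $b<b^*$, then $\Pi(T)\to1/K_T\in(0,1)$, and the posterior of $\sigma^2$ converges weakly to the law of $\sigma_0^2/(1+\|\theta\|^2)$ under $\Lambda_T$.*

The law of $\sigma_S^2/\tau^2$ is non-degenerate under every $\Lambda_S$. Theorems 3.2–3.4 therefore give the dichotomy.

**Corollary 3.5.** *Let $\sigma^2$ be unknown, let (A1)–(A3) hold, and let $n^{-1}\log p\to b\in(0,\infty]$. The posterior of $\sigma^2$ is consistent if and only if $\xi$ is not Gaussian. If $b<b^*$, then $\Pi(T)\to1$ if and only if $\xi$ is not Gaussian.*

**Remark 3.2.** The Gaussian limit reflects a real ambiguity in the data. Fix $\theta\in\mathcal H_b$, reduce the error standard deviation to $\sigma_0/\tau$, and add randomly placed regressors with coefficients $\sigma_0\vartheta$. By Lemma 4.3(a), the law of $(X,y)$ changes by $o(1)$ in total variation.

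A slowly widening slab removes the prior mass of these alternatives.

**Theorem 3.6.** *Let $\sigma^2$ be unknown and let (A1), (A2) and (A4) hold. If $g\to\infty$ and $\log g=o(n)$, then $\Pi(T)\to1$.*

**Remark 3.3.** An exponentially wide slab has a cost. Take Gaussian $\xi$, $k\ge1$ and $ng=p^{2+\delta}$. Comparing $T$ with its submodels in (2.1) gives $\Pi(T)\to0$ once $b>b^*/(2+\delta/2)$. That choice needs more than twice the sample size required in Theorem 3.6.

**Remark 3.4.** The theorems concern posterior probabilities, not the modal model or algorithms for finding it. Correlated designs and growing $k$ are not covered.

## 4 Appendix

Constants $C$ may change from line to line. For $\theta\in\mathbb R^m$ and an ordered $m$-tuple $F$ of distinct inactive indices, let
$$w=\varepsilon+X_F\theta,\qquad Q_\theta(z)=\operatorname*{average}_F\ \phi(z-X_F\theta),\qquad\bar Q_\theta=\mathbb EQ_\theta .$$
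Thus $\bar Q_\theta$ is the density of $w$. We set $Q_\theta=0$ if $m>p-k$.

The entries of $w/\tau$ are independent with variance one, and are sub-Gaussian uniformly in $m$ and $\theta$. Let $\hat M$ be a joint empirical moment, of fixed order, of $w/\tau$ and a fixed number of columns of $X$. The Marcinkiewicz–Zygmund inequality gives, for every $q\ge2$ and uniformly in $m$ and $\theta$,
$$\mathbb E|\hat M-\mathbb E\hat M|^q\le C_qn^{-q/2}.\tag{4.1}$$

If the variance is unknown, put $s(z)=\|P^\perp z\|/\sqrt n$. If it is known, rescale so that $\sigma_0=1$ and put $s(z)=1$. In both cases let $u(z)=P^\perp z/s(z)$ and $U=u(y)=u(\varepsilon)$.

For a function $f$ on $\mathbb R^n$, which may depend on $X$, define
$$J[f]=\iint\sigma^{-n}f\Big(\frac{y-X_T\beta}\sigma\Big)\,\varpi(\beta,\sigma)\,d\beta\,\frac{d\sigma}\sigma,\qquad \mathcal B[f]=\frac{J[f]}{J[\phi]},$$
where $\varpi(\beta,\sigma)=\sigma^{-k}e^{-\|\beta\|^2/(2g\sigma^2)}$. For known variance, set $\sigma=1$ and omit its integral. By Bayes' formula,
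$$\frac{\Pi(\alpha\supseteq T,\ \theta\in d\theta)}{\Pi(T)}=a_m\,\mathcal B[Q_\theta]\,\mu(d\theta),\qquad a_m=\binom{p-k}m\frac{m!}{(p-1)^m}.\tag{4.2}$$
Here $a_m\le2$, and $a_m\to1$ for fixed $m$.

### 4.1 Auxiliary Results

**Lemma 4.1.** *Let $g$ be bounded away from zero. For every function $\chi$ we have $\mathcal B[(\chi\circ u)f]=\chi(U)\mathcal B[f]$. There are events $G_n$, not depending on $f$, such that $\mathbb P(G_n)\to1$ and*
$$\mathbb E\big\{1_{G_n}|\mathcal B[f]|\big\}\le C\,\mathbb E\int|f|\,s^k .\tag{4.3}$$
*If $|f|$ is at most a fixed multiple of $Q_\theta+\phi_v$, with $v\le\tau$, then*
$$\mathbb E\big\{1_{G_n}|\mathcal B[f]|\big\}\le C\tau^k\Big(\mathbb E\int|f|\Big)^{1/2}.\tag{4.4}$$

*Proof.* The point $z=(y-X_T\beta)/\sigma$ satisfies $u(z)=U$ and $s(z)=s(y)/\sigma$. This proves the first claim. It also gives $|J[f]|\le s(y)^{-k}J_0[|f|s^k]$, where $J_0$ is $J$ with $\varpi$ replaced by 1.

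The ratio $J[\phi]/J_0[\phi]$ is the mean of $\varpi$ under the flat-prior posterior of model $T$, which concentrates at $(\beta^0,\sigma_0)$. So there are events $G_n$, of probability tending to one, on which $X_T$ has full rank and $J[\phi]\ge C^{-1}s(y)^{-k}J_0[\phi]$.

For (4.3) it now suffices to show that $\mathbb E\{J_0[f]/J_0[\phi]\mid X\}=\int f$ when $f\ge0$ and $X_T$ has full rank. For unknown variance, the substitution $z=X_Ta+tU$ gives
$$J_0[f]=s(y)^{k-n}\int_{\mathbb R^k}\int_0^\infty f(X_Ta+tU)\,t^{n-k-1}\,dt\,da .$$
Given $X$, the vector $U$ is uniform on a sphere in the range of $P^\perp$. By polar coordinates, the double integral has mean proportional to $\int f$. For $f=\phi$ it does not depend on $U$, and the identity follows. For known variance, $J_0[f]=\int f(X_Ta+U)\,da$, and $J_0[\phi]$ is proportional to the density of $U$. This gives the same identity.

Finally, (4.4) follows from (4.3), the Cauchy–Schwarz inequality, and the bound $\mathbb E\int(Q_\theta+\phi_v)s^{2k}\le C\tau^{2k}$. ∎

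**Lemma 4.2.** *Let $g$ be bounded away from zero, with $\log g=o(n)$.*

*(a) The ratio $m_T(y)/\phi_{\sigma_0}(y-X_T\beta^0)$ equals $e^{O_p(1)}(ng)^{-k/2}$ for known variance, and $e^{O_p(1)}(ng)^{-k/2}n^{-1/2}$ for unknown variance.*

*(b) For unknown variance and fixed $g$, we have $\mathcal B[\phi_\tau]\le\tau^k$. Uniformly for bounded $\tau$,*
$$\mathcal B[\phi_\tau]\to\omega(\theta):=\tau^k\exp\{-\|\beta^0\|^2\|\theta\|^2/(2g\sigma_0^2)\}.$$

*(c) Under (A4), $\Pi(\alpha\not\supseteq T)/\Pi(T)=O_p(e^{-\eta n})$ for some $\eta>0$.*

*Proof.* We have $X_T'X_T/n\to I$ and $R_T(g)=\|P^\perp y\|^2+\|\beta^0\|^2/g+o_p(1)$. Part (a) follows from (2.1) and Stirling's formula, or from the corresponding formula for known variance.

For (b), change the variable $\sigma$ to $\sigma\tau$. This shows that $\mathcal B[\phi_\tau]$ is the ratio of $m_T$ computed with $g/\tau^2$ to $m_T$ computed with $g$. Both claims then follow from (2.1).

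For (c), fix a non-empty $A\subseteq T$, and put $S=T\setminus A$ and $N(y)=\sum_{F\subseteq T^c}(p-1)^{-|F|}m_{S\cup F}(y)$. Each marginal has integral at most $\log n$ over $\{1\le\|y\|\le n\}$. For unknown variance this holds because $\int1\{1\le\sigma\|z\|\le n\}\,d\sigma/\sigma=\log n$ for every $z\neq0$.

Let $q_A$ be the true conditional density of $y$ given the columns outside $A$. The function $N$ does not involve $X_A$, so
$$\mathbb E\Big[\frac{N(y)}{q_A(y)}1\{1\le\|y\|\le n\}\Big]\le\Big(\frac p{p-1}\Big)^p\log n\le4\log n .$$
Hence $N(y)=O_p(\log n)\,q_A(y)$. By (a) and the law of large numbers, $n^{-1}\log(m_T/q_A)\to I_A$. Therefore
$$\frac{\Pi(\alpha\cap T=S)}{\Pi(T)}=\frac{(p-1)^{|A|}N(y)}{m_T(y)}\le\exp\{|A|\log p-nI_A+o_p(n)\}.$$
Now sum over $A$ and use (A4). ∎

**Lemma 4.3.** *We have $\mathbb E\int|Q_\theta-\bar Q_\theta|\to0$ in each of the following cases.*

*(a) The variable $\xi$ is Gaussian, $n^{-1}\log p\to b\in(0,\infty]$, and $\theta\in\mathcal H_b$ is fixed.*

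*(b) We have $m=1$, and $\theta=\theta_n$ satisfies $\limsup|\theta|/\lambda_n<1$.*

*Proof.* For a set $A$ of positions in the tuple $F$, let $q_{F,A}(z)=\mathbb E\{\phi(z-X_F\theta)\mid X_{F_A}\}$. Fix a small $\eta>0$. Call $(F,z)$ typical if
$$q_{F,A}(z)\le p^{(1-\eta)|A|}\bar Q_\theta(z)\quad\text{for all non-empty }A .$$
Let $\phi_F^*(z)$ equal $\phi(z-X_F\theta)$ if $(F,z)$ is typical, and 0 otherwise. Let $Q^*$ be its average over $F$. Then $\mathbb E\int(Q_\theta-Q^*)=\pi_n$, the probability that $(F,w)$ is not typical.

Disjoint tuples give independent terms. Suppose instead that $F'$ shares with $F$ exactly the indices in its positions $A\ne\emptyset$. Then $\mathbb E\{\phi^*_{F'}(z)\mid X_F\}\le p^{(1-\eta)|A|}\bar Q_\theta(z)$. Such tuples $F'$ form a fraction $O(p^{-|A|})$ of all tuples. Hence $\operatorname{Var}Q^*(z)\le Cp^{-\eta}\bar Q_\theta(z)^2$, and
$$\mathbb E\int|Q_\theta-\bar Q_\theta|\le2\pi_n+Cp^{-\eta/2}.$$

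It remains to show that $\pi_n\to0$ for small $\eta$. In case (a), the law of large numbers gives
$$\frac1n\log\frac{q_{F,A}(w)}{\bar Q_\theta(w)}\to-\frac12\log(1-\|\vartheta_A\|^2)<b|A| .$$
In case (b),
$$\log\frac{\phi(\varepsilon)}{\bar Q_\theta(w)}=n\log\tau+\frac12\sum_i\Big(\frac{w_i^2}{\tau^2}-\varepsilon_i^2\Big)+\log\frac{\phi_\tau(w)}{\bar Q_\theta(w)} .$$
The summands are centred, with variance $O(\theta^2)$, and the last ratio has mean one. So the left side is at most $n\theta^2/2+O_p(\sqrt{\log p})$. This is below $(1-\eta)\log p$ with probability tending to one. ∎

The next lemma treats three situations together.

- For known variance, set $r=2$ and $c=2^{-1/2}$.
- For unknown variance and non-Gaussian $\xi$, take $r$ as in Theorem 3.2 and set $c=\kappa_r/\sqrt{r!}$.
- For unknown variance and Gaussian $\xi$, set $c=0$.

Let $Z(u)=n^{-1/2}\sum_ih_r(u_i)$ if $c\ne0$, and $Z\equiv0$ if $c=0$. Let $\rho_j(u)$ be the cosine between $u$ and $P^\perp X_j$, taken as 0 if the latter vanishes. With $\eta_n=(\log p)^{-1/2}+n^{-1/2}$ and $\lambda_n'=(1+\eta_n)\lambda_n$, define
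$$\mathcal E_M=\Big\{u:\ |Z(u)|\le M,\ \max_{j\notin T}|\rho_j(u)|\le\lambda_n'\Big\},$$
$$d(\theta)=\max\Big\{0,\ \ |c|\sqrt n\,\Big|\sum_j\vartheta_j^r\Big|-M,\ \ \sqrt n\big(\max_j|\vartheta_j|-\lambda_n'\big)\Big\}.$$

**Lemma 4.4.** *(a) We have $Z(U)=Z(\varepsilon)+o_p(1)$ and $\lim_{M\to\infty}\limsup_n\mathbb P(U\notin\mathcal E_M)=0$.*

*(b) For every $q$, uniformly in $m\ge1$ and $\theta$,*
$$\mathbb E\big\{1_{G_n}1_{\mathcal E_M}(U)\,\mathcal B[Q_\theta]\big\}\le C_q\tau^k\{1+d(\theta)\}^{-q}.\tag{4.5}$$

*Proof.* (a) For known variance, $Z(\varepsilon)-Z(U)=\|P_T\varepsilon\|^2/\sqrt{2n}$. For unknown variance, $U_i=(\varepsilon_i-X_{iT}\hat a)/\hat v$, where $\hat a$ and $\hat v-1$ are $O_p(n^{-1/2})$. Both $X_{iT}h_r'(\varepsilon_i)$ and $\varepsilon_ih_r'(\varepsilon_i)$ have mean zero when $r\ge3$. A Taylor expansion therefore gives the first claim.

The direction of $U$ is uniform given $X$, so $\mathbb P(|\rho_j(U)|>t)\le2e^{-(n-k)t^2/2}$. For large $n$, the union bound shows that the constraint on the $\rho_j$ fails with probability at most $2p^{-\eta_n}\to0$. Since $Z(U)$ is tight, the second claim follows.

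(b) The statistic $\rho_j(u(w))$, for $j$ in $F$, is a smooth function of finitely many empirical moments of $(w/\tau,X_T,X_j)$. Its value at the population moments is the corresponding entry of $\vartheta$.

The same smoothness holds for $n^{-1/2}Z(u(w))$ when the variance is unknown. Its population value is $\mathbb Eh_r(w_1/\tau)=c\sum_j\vartheta_j^r$, because the cumulants of orders $3,\dots,r-1$ vanish. When the variance is known, we use instead
$$\frac{Z(u(w))}{\tau^2\sqrt n}=c\sum_j\vartheta_j^2+c\Big(\frac{\|P^\perp w/\tau\|^2}n-1\Big),\qquad\tau\ge1.$$

These functions are Lipschitz on a neighbourhood of fixed radius around the population moments, uniformly in $\theta$. Also $d(\theta)\le C\sqrt n$. So $u(w)\in\mathcal E_M$ forces one of boundedly many empirical moments to deviate by at least $d(\theta)/(C\sqrt n)$. By (4.1),
$$\mathbb P\{u(w)\in\mathcal E_M\}\le C_q\{1+d(\theta)\}^{-2q}.$$
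Now apply (4.4) to $f=Q_\theta\,(1_{\mathcal E_M}\circ u)$. ∎

### 4.2 Main Results

**Proof of Theorems 3.1 and 3.2.** Put $\delta=\lambda_n\wedge n^{-1/(2r)}$ if $c\ne0$, and $\delta=\lambda_n$ if $c=0$. Then $\delta\to0$, and $\delta\ge n^{-1/2}$ for large $n$. By passing to subsequences, we may assume that the same term always attains the minimum and that $\lambda_n/\delta\to L\in[1,\infty]$. Define
$$\ell_\theta(u)=\exp\{c\sqrt n\,\theta^rZ(u)-c^2n\theta^{2r}/2\},\qquad\Delta=\frac1{\sqrt{2\pi g}}\int_{-\lambda_n}^{\lambda_n}\ell_\theta(U)\,d\theta .$$

Fix $M$, and let $\mathbb E'$ denote expectation restricted to $G_n\cap\{U\in\mathcal E_M\}$. On this event, $\ell_\theta(U)\le e^{M^2/2}$, and $\Delta/\delta$ is bounded away from zero and infinity. By (4.2) and Lemmas 4.2(c) and 4.4(a), it suffices to prove
$$\mathbb E'\Big|\int_{m\ge1}a_m\mathcal B[Q_\theta]\,d\mu-\Delta\Big|=o(\delta).\tag{4.6}$$

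*Case I: Two or more spurious regressors.* Define
$$B=\begin{cases}\{m\ge2,\ |\theta_1|\vee|\theta_2|<\delta^{3/4}\}&\text{if }\delta=\lambda_n,\\ \{m\ge2,\ |\sum_j\theta_j^r|<\delta^{3r/4}\}&\text{otherwise.}\end{cases}$$
We claim that $\mu(B)\le C\delta^{1.35}$. This is clear in the first case.

In the second case, the density of $\theta_1^r$ has a singularity of order $|x|^{1/r-1}$, so it lies in $L^a$ with $1-1/a=0.9/r$. By Young's inequality, the density of $\theta_1^r+\theta_2^r$ lies in $L^{a'}$ with $1-1/a'=1.8/r$. It therefore gives mass at most $Cx^{1.8/r}$ to any interval of length $x$. Conditioning on $\theta_3,\dots,\theta_m$ proves the claim.

All moments of $\tau$ under $\mu$ are finite. By Hölder's and Markov's inequalities, the integral of $\tau^k$ over $B\cup\{\tau>\delta^{-1/20}\}$ is $o(\delta)$. Outside this set, $d(\theta)\ge\delta^{-1/5}/2$ for $m\ge2$ and large $n$. So (4.5) with $q=10$ gives $\mathbb E'\int_{m\ge2}\mathcal B[Q_\theta]\,d\mu=o(\delta)$.

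*Case II: One spurious regressor, with $|\theta|>K\delta$.* If $K$ is large in terms of $M$, then $d(\theta)\ge(|\theta|\wedge1)/(2\delta)$ for large $n$. By (4.5) with $q=2$, this range contributes at most $C\delta/K+C\delta^2$. Its contribution to $\Delta/\delta$ also tends to zero as $K\to\infty$, uniformly in $n$.

*Case III: One spurious regressor, with $\theta=t\delta$ and $t$ fixed.* If $|t|>L$, then $d(\theta)\to\infty$, and so $\mathbb E'\mathcal B[Q_\theta]\to0$. For $|t|<L$ we claim that
$$\mathbb E'\big|\mathcal B[Q_\theta]-\ell_\theta(U)\big|\to0 .\tag{4.7}$$

Let $v=\tau$ for unknown variance and $v=1$ for known variance. Let $\psi$ be the density of $w_1/v$ with respect to $N(0,1)$. Mehler's formula and the Hermite generating function give, in these two cases respectively,
$$\psi=\sum_{l\ge0}\vartheta^l\,\mathbb Eh_l(\xi)\,h_l,\qquad\psi=\sum_{l\ge0}\frac{\theta^l\,\mathbb E\xi^l}{\sqrt{l!}}\,h_l .$$
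Sub-Gaussianity and the identity $\sqrt{l!}\,h_l(x)=\mathbb E(x+i\varepsilon_1)^l$ bound both $\mathbb E|h_l(\xi)|$ and $\mathbb E|\xi|^l/\sqrt{l!}$ by $C^l$. So both expansions are valid in $L^2$ for small $\theta$.

If $c=0$, then $\psi=1$. Otherwise $\psi-1-c\theta^rh_r$ has mean zero and $L^2$ norm $O(|\theta|^{r+1})=o(n^{-1/2})$. Writing $\zeta_i=\psi(\varepsilon_i)-1$, we obtain
$$\sum_i\zeta_i=c\sqrt n\,\theta^rZ(\varepsilon)+o_p(1),\qquad\sum_i\zeta_i^2=c^2n\theta^{2r}+o_p(1),\qquad\max_i|\zeta_i|=o_p(1).$$
By Lemma 4.4(a), it follows that $\prod_i\psi(\varepsilon_i)-\ell_\theta(u(\varepsilon))\to0$ in probability. The product has second moment $\{1+O(1/n)\}^n=O(1)$, so the convergence holds in $L^1$ on $\{u(\varepsilon)\in\mathcal E_M\}$.

The product equals $(\bar Q_\theta/\phi_v)(v\varepsilon)$, and $u(v\varepsilon)=u(\varepsilon)$. Together with Lemma 4.3(b), this shows that $\mathbb E\int|f|\to0$ for
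$$f=\{Q_\theta-\phi_v\,(\ell_\theta\circ u)\}\,(1_{\mathcal E_M}\circ u).$$
By Lemma 4.1, $\mathbb E'|\mathcal B[Q_\theta]-\ell_\theta(U)\mathcal B[\phi_v]|\to0$. Also $\mathcal B[\phi_v]\to1$ boundedly, by Lemma 4.2(b) or because $v=1$. This proves (4.7).

The slab density at $t\delta$ tends to $(2\pi g)^{-1/2}$. Integrate over $|t|\le K$ by bounded convergence, add Cases I and II, and let $K\to\infty$. This gives (4.6). ∎

**Proof of Theorem 3.3.** We use two classical facts (Lukacs (1970)). By Cramér's theorem, independent variables with a Gaussian sum are Gaussian. By Marcinkiewicz's theorem, a characteristic function of the form $\exp(\text{polynomial})$ is Gaussian.

Let $\xi'$ be an independent copy of $\xi$. Then $\xi-\xi'$ is not Gaussian, its characteristic function is entire, and its odd cumulants vanish. Hence $\kappa_{2l}\ne0$ for infinitely many $l\ge2$. Let $v_1,\dots,v_\nu$ be the distinct values of $(\beta_j^0)^2$, with multiplicities $k_1,\dots,k_\nu$. Choose a set $\mathcal L$ of $2\nu+1$ such orders $l$, and put $l^*=\max\mathcal L$.

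Let $W$ be the set of $(\alpha,\beta,\sigma)$ for which $|\alpha|\le\log n$,
$$\big|\sigma^2+\|\beta\|^2-\sigma_0^2-\|\beta^0\|^2\big|\le n^{-1/4},\qquad\max_{l\in\mathcal L}\Big|\sum_j\beta_j^{2l}-\sum_ik_iv_i^l\Big|\le n^{-1/4}.$$
We show that $\Pi(W)\to1$, and then that the stated bound holds on $W$.

*Step 1: The denominator.* The columns are exchangeable and $W$ is invariant under relabelling. So the law of $\Pi(W)$ is unchanged if the active positions form a uniformly random ordered $k$-tuple $\mathbf t$, and we now assume that they do. Given $X$, the density of $y$ is then $\bar q$, the average over $\mathbf t$ of $q_{\mathbf t}=\phi_{\sigma_0}(y-X_{\mathbf t}\beta^0)$.

By Lemma 4.2(a), the event $G=\{m_{\mathbf t}(y)\ge n^{-k-1}q_{\mathbf t}\}$ has probability tending to one. Hence $\mathbb P(G\mid X,y)\to1$. Keeping only the models of size $k$, we get
$$\sum_\alpha\frac{m_\alpha(y)}{(p-1)^{|\alpha|}}\ge\binom pk\frac{n^{-k-1}}{(p-1)^k}\,\bar q\;\mathbb P(G\mid X,y)\ge n^{-k-2}\,\bar q\tag{4.8}$$
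with probability tending to one. The averaging over $\mathbf t$ has cancelled the prior cost $p^{-k}$.

*Step 2: The numerator.* Let $\mathcal E$ be the set of vectors whose first $2l^*$ empirical moments are within $n^{-1/3}$ of the corresponding moments of $y_1$. Then $\mathbb P(y\in\mathcal E)\to1$.

Let $\mathcal N$ be the part of the left side of (4.8) that comes from $W^c$. In this step only, $\theta$ denotes the whole vector $\beta_\alpha/\sigma$, and $w=\varepsilon+X_\alpha\theta$. By Fubini's theorem,
$$\mathbb E\big\{1_{\mathcal E}(y)\,\mathcal N/\bar q\big\}\le2\iint_{W^c}\mathbb P(\sigma w\in\mathcal E)\,\frac{d\sigma}\sigma\,\mu(d\theta).\tag{4.9}$$
For large $n$ and every $w$, the constraint on the second moment gives $\int1_{\mathcal E}(\sigma w)\,d\sigma/\sigma\le1$.

Call $w$ regular if the first $2l^*$ empirical moments of $w/\tau$ are within $n^{-1/3}$ of their means. If $w$ is regular and $\sigma w\in\mathcal E$, then $\sigma\tau$ is bounded, and the first $2l^*$ population moments of $\sigma w_1$ and $y_1$ agree to $O(n^{-1/3})$. So do their cumulants. Those of $\sigma w_1$, of orders 2 and $2l$, are $\sigma^2+\|\beta\|^2$ and $\kappa_{2l}\sum_j\beta_j^{2l}$. For large $n$, the parameter is then in $W$ unless $|\alpha|>\log n$.

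It follows that (4.9) is at most
$$2e\sup_\theta\mathbb P(w\text{ is not regular})+2\sum_{m>\log n}\frac1{m!}.$$
By (4.1) and Stirling's formula, this is smaller than every power of $1/n$. With (4.8), we obtain $\Pi(W)\to1$.

*Step 3: Identification.* There is a non-zero polynomial $\Psi(x)=\sum_{l\in\mathcal L}\gamma_lx^l$ with double zeros at $v_1,\dots,v_\nu$, since these are $2\nu$ linear conditions on $2\nu+1$ coefficients. By Descartes' rule of signs, $\Psi$ has at most $2\nu$ positive zeros, counted with multiplicity. After a change of sign, it is therefore positive on the rest of $(0,\infty)$. Hence, for $x\ge0$,
$$\Psi(x)\ge C^{-1}\big\{1\wedge\operatorname{dist}(x,\{0,v_1,\dots,v_\nu\})\big\}^{l^*}.$$

On $W$ we have $\sum_j\Psi(\beta_j^2)\le Cn^{-1/4}$. So every $\beta_j^2$ is within $Cn^{-1/(4l^*)}$ of $0$ or of some $v_i$. Let $k_i'$ count those near $v_i$. Since $|\alpha|\le\log n$, we get $\sum_i(k_i'-k_i)v_i^l=o(1)$ for all $l\in\mathcal L$, uniformly on $W$.

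The matrix $(v_i^l)$ has rank $\nu$, again by Descartes' rule. Hence $k_i'=k_i$ for large $n$. The ordered absolute coefficients therefore differ from the true ones by $O(n^{-1/(8l^*)}\log n)$ in $\ell_1$. The first constraint defining $W$ then gives the same bound for $\sigma^2-\sigma_0^2$. ∎

**Proof of Theorem 3.4.** We first treat $S=T$, by showing that
$$\int\big|a_m\mathcal B[Q_\theta]-\omega(\theta)1_{\mathcal H_b}(\theta)\big|\,d\mu\to0 .\tag{4.10}$$
By (4.4), the integrand has mean at most $C\tau^k$ on $G_n$, and this bound is $\mu$-integrable. We may therefore restrict attention to $m\le m_0$, for an arbitrary fixed $m_0$.

*Case I: $\theta\in\mathcal H_b$.* Since $\xi$ is Gaussian, $\bar Q_\theta=\phi_\tau$. By Lemma 4.3(a) and (4.4),
$$\mathbb E\big\{1_{G_n}|\mathcal B[Q_\theta]-\mathcal B[\phi_\tau]|\big\}\to0.$$
Lemma 4.2(b) and dominated convergence now settle this part of (4.10).

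*Case II: $\theta\notin\mathcal H_b$.* This case arises only for $b<\infty$. Fix $b'>b$. For a set $H$ of inactive indices, let
$$D_H(z)=\|(I-P_{T\cup H})z\|^2/\|P^\perp z\|^2,$$
which is a function of $u(z)$. Let $\mathcal E$ be the set of $u$ for which $D_H(u)\ge e^{-2b'|H|}$ whenever $1\le|H|\le m_0$.

The variable $D_H(U)$ has the Beta$\big((n-k-|H|)/2,\,|H|/2\big)$ law. Hence $\mathbb P\{D_H(U)<x\}=x^{n/2}e^{o(n)}$ for fixed $x\in(0,1)$. A union bound gives $\mathbb P(U\in\mathcal E)\to1$.

Suppose that $\|\vartheta_A\|^2>1-e^{-2b'|A|}$ for some $A$. Since $D_{F_A}(w)\to1-\|\vartheta_A\|^2$, we have $\mathbb P\{u(w)\in\mathcal E\}\to0$. By Lemma 4.1 and dominated convergence, such $\theta$ contribute $o_p(1)$ to (4.10). As $b'\downarrow b$, the remaining $\theta\notin\mathcal H_b$ decrease to a subset of finitely many quadrics, which is $\mu$-null. This proves (4.10).

By (4.2) and (4.10), $\Pi(\alpha\supseteq T)/\Pi(T)\to K_T$, and the conditional posterior of $\theta$ converges to $\Lambda_T$ in total variation.

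Next, recall that $\sigma=s(y)/s(z)$ in the integral $J$. For $\eta>0$, this gives
$$\frac{\Pi\{\alpha\supseteq T,\ |\sigma\tau/s(y)-1|>\eta\}}{\Pi(T)}=\int a_m\,\mathcal B\big[Q_\theta1\{|\tau/s-1|>\eta\}\big]\,d\mu .$$
Since $s(w)/\tau\to1$, this tends to zero by (4.4) and dominated convergence. Also $s(y)\to\sigma_0$. This proves (b) for $S=T$.

For general $S$, write $y=X_S\beta_S^0+\sigma_S\varepsilon'$. Then $\varepsilon'\sim N(0,I_n)$ is independent of $X_S$ and $X_{T^c}$. Models with $\alpha\cap T=S$ use only these columns, so the argument above applies with $(S,\sigma_S)$ in place of $(T,\sigma_0)$. This proves (b), and gives
$$\Pi(\alpha\cap T=S)=\{K_S+o_p(1)\}\,\Pi(S).$$
Finally, $\Pi(S)\propto(p-1)^{-|S|}m_S(y)$, and Lemma 4.2(a) gives $n^{-1}\log m_S(y)\to-\log\sigma_S-\frac12\log(2\pi e)$. Part (a) follows. When $b<b^*$, the unique minimizer is $T$. ∎

**Proof of Theorem 3.6.** By Lemma 4.2(c), only strict supermodels of $T$ need attention. With $D_H$ as above, let $\mathcal E$ be the set of $u$ for which $D_H(u)\ge e^{-K|H|}$ whenever $1\le|H|\le n/2$.

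Given $X$, the variable $\|(I-P_{T\cup H})\varepsilon\|^2$ is $\chi^2$ with $N\ge n/3$ degrees of freedom. We have $\mathbb P(\chi_N^2\le xN)\le(ex)^{N/2}$ for $x<1$. Therefore, if the constant $K$ is large enough,
$$\mathbb P(U\notin\mathcal E)\le\mathbb P(\|\varepsilon\|^2>2n)+\sum_{m\ge1}p^m\big(6e^{1-Km}\big)^{n/6}\to0 .$$

By (4.2) and (4.3), the posterior odds of the strict supermodels against $T$ have mean, on $G_n\cap\{U\in\mathcal E\}$, at most
$$C\sum_{m\ge1}\frac1{m!}\,\mathbb E\big\{s(w)^k1_{\mathcal E}(u(w))\big\},\qquad\text{where }\theta\sim N(0,gI_m).$$

For $m\le n/2$, the event $u(w)\in\mathcal E$ implies $s(w)^2\le e^{Km}\|\varepsilon\|^2/n$. So the variable inside the $m$th expectation has $L^2$ norm at most $Ce^{Kkm/2}$. For fixed $m$ it tends to zero in probability, because $g\to\infty$ forces $s(w)\to\infty$. By dominated convergence, these terms sum to $o(1)$.

The terms with $m>n/2$ sum to at most $C\sum_{m>n/2}(gm)^{k/2}/m!$. This tends to zero because $\log g=o(n)$. ∎
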